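# A Square-Root Law for Universal Pattern Decoding

Claude

*Autonomous unpublished manuscript*

***Abstract*—A receiver overhears an unknown block code through an unknown discrete memoryless channel and wishes to sort the outputs by codeword. Misra and Weissman showed that this is possible if the code is random and the receiver listens forever. How long must it listen if the code is merely a good one? For channels with positive transition probabilities, the worst-case answer is $\Theta(\sqrt{n/\log(1/\epsilon)})$ outputs per codeword, where $n$ is the blocklength and $\epsilon$ is the error probability of an informed receiver. One decoder, told neither the channel nor the rate nor $\epsilon$, achieves this for every reliable code. With a small constant multiple of this many outputs, every decoder fails almost completely on some code, even if it knows the channel.**

## I. Introduction

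Misra and Weissman [1] model unsupervised learning as decoding without a codebook. The names of the messages cannot be recovered, so the receiver seeks their *pattern*: which outputs came from the same codeword. Their decoder trains on an infinite output sequence, and the codebook is drawn i.i.d. at a fixed rate below $I(X;Y)$.

We remove both the randomness and the infinite sequence, and assume the following.

- **D1** An arbitrary (unknown) code of length $n$ and (unknown) size $M$ is used over an (unknown) discrete memoryless channel (DMC) with positive transition probabilities.
- **D2** A receiver that knew the code and the channel could decode with error probability at most $\epsilon$.
- **D3** Our receiver trains on $N$ output blocks, produced by independent uniform messages.

How large must $N/M$ be?

### A. Reliability in Place of Randomness

The random codebook is described as necessary in [1], and over the class of all DMCs some such assumption is indeed needed. Send all $4^n$ words over the noiseless channel on $\{0,1\}^2$. Alternatively, send all $2^n$ binary words over the channel that appends a fair bit to each input bit. Both codes have zero error and the same output distribution, but their patterns differ.

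This example uses zero transition probabilities. Without them, reliability alone makes a code learnable, and it determines the worst-case amount of data. The requirement runs from order $\sqrt n$ outputs per codeword, for a small constant $\epsilon$, down to a constant number, for exponentially small $\epsilon$.

### B. Origin of the Square Root

Informally, let $\beta=\log(1/\epsilon)$ and $\lambda=N/M$. A codeword takes order $n$ nats to describe. An output of a random code that is just reliable enough reveals only order $\sqrt{n\beta}$ nats about the codebook. This forces $\lambda\gtrsim\sqrt{n/\beta}$.

The main work is to show that no code is harder. Given $Me^H$ candidate codewords, the receiver can learn the output distribution to within a factor $e^L$, with $L\approx H/\lambda$. This is much too coarse for total variation. Nevertheless, we show that only about $Me^{L^2/\beta}$ words are consistent with such an estimate, up to a logarithm in the exponent. Discarding the others replaces $H$ by roughly $H^2/(\lambda^2\beta)$. Started at $H\approx n$, this map contracts once $\lambda\gg\sqrt{n/\beta}$.

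### Related Work

The closest finite-sample result is due to Romanov, Bendory and Ordentlich [2]. They show that a Gaussian mixture with *random* spherical centers is learnable from order $M$ samples at fixed positive rates below capacity, and not above it. They suggest that the decoding error probability of the centers may be what governs the difficulty of learning. Our theorems establish such a principle for arbitrary codes over positive DMCs. Worst-case guarantees for Gaussian mixtures [3], [4] instead assume a minimum separation between centers.

The partition information of [1] has been applied to image clustering [5], and it gives the threshold for multi-view matching with a known law [6]. Error exponents for clustering a fixed number of random sequences are bounded in [7]. These works all use random sources. For arbitrary codes, generic density estimation over the $e^{O(nM)}$ possible codebooks calls for order $n$ outputs per codeword.

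Several techniques below are borrowed. The weight update is a form of Newton's predictive recursion [8], analyzed by a mistake bound in the style of Littlestone [9]. We use the change of measure of Verdú and Han [10], and selection by pairwise tests as in Birgé [11]. The converse follows the mutual information method of [2] and rests on the familiar closeness of a good code's output to i.i.d. noise [12]. To our knowledge, Lemmas 4 and 6 and the resulting law are new.

## II. Preliminaries

### A. Problem Setting

Logarithms are natural. A DMC $W$ from $\mathcal X$ to $\mathcal Y$ is *$\kappa$-regular* if all its entries are at least $\kappa$ and any two rows differ by at least $\kappa$ in some entry. After identical rows are merged, every positive DMC is $\kappa$-regular for some $\kappa>0$. Both alphabet sizes are bounded in terms of $\kappa$; in particular $|\mathcal Y|\le1/\kappa$. Write $W_x$ for the output distribution of $x\in\mathcal X^n$.

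An $(n,M,\epsilon)$ code is a list $x_1,\dots,x_M\in\mathcal X^n$ for which there are disjoint sets $D_i\subset\mathcal Y^n$ with $\frac1M\sum_iW_{x_i}(D_i^c)\le\epsilon$. A *sample* is a pair $(I,Y)$, with $I$ uniform on $\{1,\dots,M\}$ and $Y\sim W_{x_I}$.

### B. Performance Evaluation

A *pattern decoder* sees the outputs of $N$ independent samples and produces a function $\phi$ from $\mathcal Y^n$ to a set of labels.

*Definition 1:* The **pattern error** of $\phi$ is
$$e(\phi)=\min_\Lambda \mathrm P\big(\Lambda(\phi(Y))\ne I\big),$$
where $(I,Y)$ is a fresh sample and $\Lambda$ ranges over one-to-one partial maps from labels to messages. An undefined value counts as an error.

Injectivity rules out giving every output its own label. In [1] this is done by capping the number of labels.

### C. Peaks

For $\mu:\mathcal Y^n\to(0,\infty)$, let $|\mu|=\sum_y\mu(y)$.

*Definition 2:* A distribution $q$ on $\mathcal Y^n$ is an **$(L,\beta)$-peak** of $\mu$ if
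$$q(\mu<e^{-L}q)\le10^{-3}\qquad\text{and}\qquad q(\mu>e^{L}q)\le e^{-\beta}.$$

Training will supply the first condition for true codewords. Reliability will supply the second.

### D. Statement of Results

*Theorem 1:* For all $\kappa,\delta\in(0,1)$ there are a constant $K_0$ and a pattern decoder with the following property. The decoder uses only $\kappa$, $\delta$, $\mathcal Y$ and the training blocks. For every $\kappa$-regular channel and every $(n,M,e^{-\beta})$ code with $K_0\le\beta\le n$,
$$N\ge K_0M\sqrt{n/\beta}\quad\Longrightarrow\quad \mathbb E\,e(\phi)\le\delta .$$

*Theorem 2:* Let $W$ be a positive DMC, and let $P$ be an input distribution with mutual information $I_P>0$. There are constants $a,c>0$ such that the following holds for every $\delta\in(0,1)$, all sufficiently large $n$, and all $1\le\beta\le cn$. Put $M=\lfloor\exp(nI_P-a\sqrt{n\beta})\rfloor$. If
$$N\le c\,\delta M\sqrt{n/\beta},$$
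then every pattern decoder, even one that knows $W$ and $M$, has $\mathbb E\,e(\phi)\ge1-\delta$ on some $(n,M,e^{-\beta})$ code.

*Remarks:*

1) For every sequence of codes with vanishing error, $\sqrt n$ outputs per codeword eventually give pattern error at most $\delta$. No $o(\sqrt n)$ quantity has this property, as follows by letting $\beta$ grow slowly in Theorem 2.

2) For every sequence of codes with a positive error exponent, $N=O(M)$ suffices. With high probability, this includes the random codes of [1] over positive channels.

### E. Tools

We use three published results. Let $\sigma$ be uniform on $\{\pm1\}^n$ and let $v_1,\dots,v_g\in\mathbb R^n$.

- **F1** (Talagrand's Sudakov minoration; see [13, Thm. 2.7]). If $\|v_a-v_b\|_2\ge\alpha$ for $a\neq b$, and $\|v_a\|_\infty\le\alpha'$ for all $a$, then $\mathbb E\max_a\langle\sigma,v_a\rangle$ is at least a universal constant times $\min\{\alpha\sqrt{\log g},\,\alpha^2/\alpha'\}$.
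- **F2** (Khintchine–Kahane inequality [14]). The variable $\xi=\max_a|\langle\sigma,v_a\rangle|$ satisfies $\mathbb E\xi^2\le2(\mathbb E\xi)^2$.
- **F3** (hypercontractivity [15]). Let $W$ be positive, with input distribution $P$ and output distribution $Q$. There is $\zeta>0$ such that $\sum_xP^n(x)W_x(B)^2\le Q^n(B)^{1+\zeta}$ for all $n$ and all $B\subset\mathcal Y^n$.

Let $\mathcal P$ be the set of product distributions $p=\prod_kp^{(k)}$ on $\mathcal Y^n$ whose marginal probabilities are at least $\kappa$. For $p,q\in\mathcal P$ put
$$d_k=1-\sum_y\sqrt{p^{(k)}(y)q^{(k)}(y)},\qquad d(p,q)=\sum_kd_k .$$
Then $\sqrt d$ is a metric, and $\|p^{(k)}-q^{(k)}\|_2^2\le8d_k$. With $C_1=8/\kappa^2$, this gives
$$\chi^2(q^{(k)}\|p^{(k)})\le C_1d_k,\qquad \big\|\log (q^{(k)}/p^{(k)})\big\|_\infty^2\le C_1d_k. \tag{1}$$
Since $1+\chi^2$ is multiplicative over coordinates, the Cauchy–Schwarz and Markov inequalities yield
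$$q(B)^2\le e^{C_1d(p,q)}p(B),\qquad p(q<e^{-t}p)\le e^{C_1d(p,q)-t}. \tag{2}$$
Put $c_1=1/(8C_1)$.

## III. Scheme Description and Performance

In this section $C,c,C_2,C_3,t_0$ are positive constants depending only on $\kappa$; the values of $C$ and $c$ may change between lines. Set $\gamma=\delta/11$. Choose $\theta>0$ sufficiently small in terms of $\kappa,\gamma$. Then choose $K\ge20$ sufficiently large in terms of $\kappa,\gamma,\theta$, and set $K_0=4K$.

*The channel.* Quantize the logarithms of channel entries to precision $1/(2n)$, and pick one $\kappa$-regular channel from each cell that contains one. This gives a set $\mathcal G$ of at most $(2n)^C$ channels. For some $V\in\mathcal G$, the distributions $p_i=V_{x_i}$ satisfy
$$\tfrac12p_i\le W_{x_i}\le2p_i\quad\text{for all }i. \tag{3}$$

*The rate.* For each power of two $m$, regarded as a guess of $M$, define
$$\beta_m=\max\{K,\;K^2nm^2/N^2\},\qquad\text{so that}\qquad N\ge Km\sqrt{n/\beta_m}. \tag{4}$$
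Call $m$ *admissible* if $\beta_m\le n$. Let $m^*$ be the power of two in $[M,2M)$, and write $\beta_*=\beta_{m^*}$. The hypotheses of Theorem 1 give $\beta_*\le\beta/4$, so $m^*$ is admissible and $N\ge KM$.

Call message $i$ *reliable* if $p_i(D_i^c)\le\frac12e^{-\beta_*}$. By (3) and Markov's inequality, at most a fraction $4e^{-3K}$ of the messages are unreliable. This is the only use of the code's exponent, and $\beta$ is a free parameter in the lemmas below.

The decoder has three stages.

1) From the first half of the data it builds a short list $A^{(m)}$ for each admissible $m$. The list $A^{(m^*)}$ contains most of the $p_i$ (Secs. III-A and III-B).

2) With the second half it selects a guess $\hat m$ and a codebook $\hat B\subset A^{(\hat m)}$. Most $p_i$ are close to a member of $\hat B$ (Secs. III-C and III-D).

3) It merges nearby members of $\hat B$ and decodes by maximum likelihood (Sec. III-E).

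### A. Counting Peaks

Fix any $\kappa$-regular $V$, any $\mu>0$, and $20\le\beta\le L$. Write $G_x=\log(\mu/V_x)$.

Let $\mathsf N_\tau$ be the channel that independently replaces each letter, with probability $\tau$, by a uniform letter of $\mathcal Y$. For $z\in\mathcal Y^n$, the *local list* $\mathcal L_\tau(z)$ consists of the $x\in\mathcal X^n$ such that, for $Y\sim\mathsf N_\tau(\cdot|z)$,
$$\mathrm P(G_x(Y)<-L)\le10^{-2},\qquad \mathrm P(G_x(Y)>L)\le10e^{-\beta}.$$
The law of $Y$ here does not depend on $x$, which allows different words to be compared.

*Lemma 3:* For $0<\tau\le1$, the list $\mathcal L_\tau(z)$ is covered by at most $e^\beta$ Hamming balls of radius $\Delta=C_3L^2/(\beta\tau)$.

*Proof:* Let $g=2\lceil e^{\beta/2}\rceil\le10^{-3}e^\beta$. It suffices to rule out $g$ members $x^1,\dots,x^g$ at pairwise distances greater than $\Delta$. Suppose they exist, and abbreviate $G_{x^a}(Y)$ to $G_a$.

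Generate $Y$ in two steps. First draw $(Y^+_k,Y^-_k)$ independently for each $k$: with probability $1-\tau$ both equal $z_k$, and otherwise they are independent and uniform. Then set $Y_k=Y_k^{\sigma_k}$. Given $Y^\pm$, the quantity $\log V_{x^a}(Y)$ is a constant plus $\langle\sigma,v_a\rangle$, where
$$v_{a,k}=\frac12\log\frac{V(Y_k^+|x^a_k)}{V(Y_k^-|x^a_k)},\qquad \|v_a\|_\infty\le C.$$
Consider three properties of $Y^\pm$:

- (a) $\mathrm P_\sigma(G_a<-L)\le0.1$ for at least half of the indices $a$.
- (b) $\mathrm P_\sigma(\max_aG_a>L)\le0.1$.
- (c) $\|v_a-v_b\|_2^2\ge\kappa^4\tau\Delta/8$ for all $a\ne b$.

By Markov's inequality, (a) fails with probability at most $0.2$ and (b) with probability at most $0.1$.

For (c), note that the log-ratio of two distinct rows of $V$ takes both signs and somewhere has magnitude at least $\kappa$. Each coordinate where $x^a$ and $x^b$ differ therefore contributes at least $\kappa^2/4$ with probability at least $\tau\kappa^2$. By the Chernoff bound, (c) fails with probability at most $g^2e^{-\kappa^2\tau\Delta/8}$. Since $\tau\Delta\ge C_3\beta$, this is below $0.1$ for large $C_3$.

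Fix $Y^\pm$ satisfying all three properties. Keep only the indices in (a), renumbered from $1$, and write
$$G_a-G_1=\alpha_a+\langle\sigma,v_1-v_a\rangle .$$
For each $a$, we have $|G_a-G_1|\le2L$ with probability at least $0.7$. This event contains a pair $\sigma,-\sigma$, so $|\alpha_a|\le2L$.

Also, $\max_a(G_a-G_1)\le2L$ with probability at least $0.8$. Applying this to both $\sigma$ and $-\sigma$ shows that $\xi=\max_a|\langle\sigma,v_1-v_a\rangle|$ is at most $4L$ with probability at least $0.6$. By F2 and the Paley–Zygmund inequality, $\xi\ge\mathbb E\xi/10$ with probability at least $0.405$. Hence $\mathbb E\xi\le40L$.

On the other hand, F1 and (c) give
$$\mathbb E\xi\ge c\min\{\sqrt{\tau\Delta\beta},\,\tau\Delta\}\ge c\sqrt{C_3}\,L,$$
with $c$ independent of $C_3$. This is a contradiction for large $C_3$. ∎

*Lemma 4:* Let $u=L^2/(n\beta)$. The number of $x\in\mathcal X^n$ for which $V_x$ is an $(L,\beta)$-peak of $\mu$ is at most
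$$|\mu|\exp\big(Cnu\log(2+1/u)\big).$$

*Proof:* We remove noise in stages. At each stage Lemma 3 locates $x$ well enough to predict the next one. Note that $\beta\le L\le nu$.

Let $h$ be the least positive integer with $2^{-h}\kappa\le u$, so that $h\le C\log(2+1/u)$. Put $\tau_0=0$, and $\tau_j=2^{j-h-1}\kappa$ for $1\le j\le h$. The channels
$$V^{(j)}=\frac{V-\tau_j/|\mathcal Y|}{1-\tau_j}$$
have entries at least $\kappa/2$. Moreover, $V^{(j)}$ is $V^{(j+1)}$ followed by $\mathsf N_{\rho_j}$, where $\rho_j=(\tau_{j+1}-\tau_j)/(1-\tau_j)\le\tau_{j+1}$. Let $P_x$ be the law of the resulting chain $x\to Z_h\to\cdots\to Z_0$. Read backwards, it is
$$P_x(z_0,\dots,z_h)=V_x(z_0)\prod_{j<h}R^j_x(z_{j+1}|z_j),$$
where each $R_x^j$ acts letter by letter.

By Bayes' rule, the off-diagonal entries of each one-letter kernel lie in $[c\rho_j,C\rho_j]$. The diagonal entries are at least $c$ and within $C\rho_j$ of $1$. Bounding divergence by $\chi^2$ in each letter gives
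$$D\big(R^j_x(\cdot|z)\,\|\,R^j_{x'}(\cdot|z)\big)\le C\tau_{j+1}\,|\{k:x_k\ne x_k'\}|. \tag{5}$$

For $j\ge1$, let $\mathcal S_j(z)$ be the centers that Lemma 3 provides for $\mathcal L_{\tau_j}(z)$, with radius $\Delta_j=C_3nu/\tau_j$. Let $\mathcal S_0(z)$ consist of one fixed word, with $\Delta_0=n$. Then $\tau_{j+1}\Delta_j\le Cnu$ for all $j<h$. The measure
$$\nu(z_0,\dots,z_h)=\mu(z_0)\prod_{j<h}\ \sum_{x'\in\mathcal S_j(z_j)}R^j_{x'}(z_{j+1}|z_j)$$
has mass at most $e^{h\beta}|\mu|$.

Now let $V_x$ be a peak. Let $\hat x_j(z_j)$ be a member of $\mathcal S_j(z_j)$ within distance $\Delta_j$ of $x$, or $x$ itself if there is none. Define a probability measure $\tilde P_x$ by replacing each $R^j_x$ in $P_x$ by $R^j_{\hat x_j(z_j)}$. By (5) and the chain rule, $D(P_x\|\tilde P_x)\le Chnu$. Under $P_x$, the following hold.

- With probability at least $0.9$, $\log(P_x/\tilde P_x)\le Chnu$. This is Markov's inequality, since the positive part has mean at most $D(P_x\|\tilde P_x)+1$.
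- With probability at least $0.8$, $x\in\mathcal L_{\tau_j}(Z_j)$ for all $j\ge1$. Indeed, given $Z_h,\dots,Z_j$, the law of $Z_0$ is $\mathsf N_{\tau_j}(\cdot|Z_j)$. The two probabilities defining the local list are thus martingales as $j$ decreases, with means at most $10^{-3}$ and $e^{-\beta}$. Apply Doob's inequality to each.
- With probability at least $0.999$, $V_x(Z_0)\le e^L\mu(Z_0)$.

The intersection $\Omega_x$ of these events has $P_x(\Omega_x)\ge1/2$, and on it $P_x\le e^{Chnu}\nu$.

A given path lies in $\Omega_x$ for at most $|\mathcal L_{\kappa/2}(z_h)|$ words $x$. By Lemma 3 and the volume of a Hamming ball of radius $Cnu$, this number is at most $\exp(Cnu\log(2+1/u))$. Summing $1/2\le e^{Chnu}\nu(\Omega_x)$ over the peaks proves the lemma. ∎

### B. List Refinement

Fix an admissible $m$, and put $s=\sqrt{\beta_m/n}\le1$. Let $T$ be the least nonnegative integer with $64^{-T}\le s$. For $0\le r<T$ define
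$$L_r=2\cdot16^{-r}ns,\qquad N_r=\big\lfloor 2^{-r}Km/(4s)\big\rfloor .$$
By (4), $\sum_rN_r\le N/2$. Since $s<64^{-r}$, we also have
$$N_r\ge 2^{-r}Km/(8s),\qquad L_r\ge2\beta_ms^{-1/3}\ge2\cdot4^r\beta_m. \tag{6}$$

Start from $A_0=\{V_x: V\in\mathcal G,\ x\text{ an input word of }V\}$. Round $r$ uses $N_r$ new outputs from the first half of the data, as follows.

1) Give each $q\in A_r$ the weight $w(q)=m/|A_r|$. At all times, write $\mu=\sum_qw(q)\,q$.

2) For each output $y$ in turn, update all weights simultaneously by
$$w(q)\leftarrow w(q)\Big(1+\frac m{N_r}\cdot\frac{q(y)}{\mu(y)}\Big).$$

3) Let $A_{r+1}$ consist of the members of $A_r$ that are $(L_r,\beta_m)$-peaks of the final $\mu$.

An empty list stays empty. Set $A^{(m)}=A_T$. Let $J$ be the set of reliable messages $i$ with $p_i\in A^{(m^*)}$.

*Lemma 5:* For every admissible $m$ and all data, $|A^{(m)}|\le m\exp(C_2\sqrt{n\beta_m})$. Moreover, $\mathbb E|J|\ge(1-C/K)M$.

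*Proof:* Each update adds $m/N_r$ to the total weight, so the final mass is $2m$. Apply Lemma 4 to each $V\in\mathcal G$, with $u=4\cdot256^{-r}$. Since $\log|\mathcal G|\le Cns\le Cn64^{-r}$ for $r<T$, and $|A_0|\le e^{Cn}$, we obtain
$$|A_r|\le me^{H_r},\qquad H_r=C_2n\,64^{-r},\qquad 0\le r\le T.$$
The case $r=T$ is the first claim.

Now take $m=m^*$, condition on the rounds before $r$, and let $i$ be reliable with $p_i\in A_r$. Call a sample a *surprise* if its message is $i$ and its output satisfies $\mu(y)<e^{-L_r}p_i(y)$ for the current $\mu$.

A surprise can occur only while $w(p_i)<e^{-L_r}$. It multiplies $w(p_i)$ by at least $(m/N_r)e^{L_r}\ge e^{L_r/2}$, because (6) gives
$$\log(N_r/m)\le\log(K/s)\le(3+\log K)s^{-1/3}\le L_r/2 .$$
The weight starts at $e^{-H_r}$ or more and never decreases. There are therefore at most $2H_r/L_r$ surprises.

By (3), each step is a surprise with conditional probability at least $\frac1{2M}p_i(\mu<e^{-L_r}p_i)$. This quantity only decreases as the round proceeds. Hence the final $\mu$ satisfies
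$$\mathbb E\,p_i(\mu<e^{-L_r}p_i)\le\frac{4MH_r}{N_rL_r}\le\frac{16C_2\,2^{-r}}K .$$
So $p_i$ violates the first peak condition with probability at most $C2^{-r}/K$.

For the second condition, note that
$$p_i(\mu>e^{L_r}p_i)\le\tfrac12e^{-\beta_*}+e^{-L_r}\mu(D_i).$$
The $D_i$ are disjoint and $|\mu|\le4M$. Thus at most $8Me^{\beta_*-L_r}\le8Me^{-4^rK}$ reliable messages violate it. Sum both losses over $r$ and add the unreliable messages. ∎

### C. Isolation

For any $p,q$ and $w>0$, a change of measure gives $p(D\cap\{p\le wq\})\le wq(D)$. If $D$ is a good decoding set for $p$, this can be improved exponentially, for all distant $q$ at once, by trimming $D$ slightly.

*Lemma 6:* Let $p\in\mathcal P$, $\beta>0$ and $p(D^c)\le e^{-\beta}$. There is a set $\Gamma\subset D$ with $p(\Gamma^c)\le4e^{-\beta/2}$ such that
$$p\big(\Gamma\cap\{p\le wq\}\big)\le3we^{-t/4}q(D)$$
whenever $w\ge1$, $t_0\le t\le c_1\beta$, $q\in\mathcal P$ and $d(p,q)\ge t$.

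*Proof:* Let $U^p_\tau(\cdot|y)$ be the law obtained from $y$ by independently resampling each coordinate $k$ from $p^{(k)}$ with probability $\tau$. Define
$$F(y)=\sup_{0\le\tau\le1}U_\tau^p(D^c|y),\qquad \Gamma=\{F\le e^{-\beta/4}\}.$$
Taking $\tau=0$ shows that $\Gamma\subset D$.

Reveal the coordinates of $Y\sim p$ in a uniformly random order, and consider the martingale of conditional probabilities of $D^c$. Each $U^p_\tau(D^c|Y)$ is an average of this martingale over the order and a binomial time. So $F(Y)$ is at most the average, over orders, of the martingale's maximum. Jensen's inequality and Doob's $L^2$ inequality give $\mathbb E F(Y)^2\le4e^{-\beta}$. This proves the bound on $p(\Gamma^c)$.

Now fix $q$ and $t$, and put $\tau=t/d(p,q)$. Let $Y\sim q$, and let $S$ contain each coordinate independently with probability $\tau$. Obtain $Y'$ by resampling $Y_S$ from $q$. Write
$$\ell_S=\sum_{k\in S}\log\frac{q^{(k)}(Y_k)}{p^{(k)}(Y_k)},\qquad d_S=\sum_{k\in S}d_k,$$
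$$\mathcal E=\{Y'\in D,\ \ell_S\le1.2t,\ d_S\ge0.85t\}.$$

First condition on $Y=y$, where $y\in\Gamma$ and $q(y)\le e^tp(y)$. By (1), the $\chi^2$ divergence of $U^q_\tau(\cdot|y)$ from $U_\tau^p(\cdot|y)$ in coordinate $k$ is at most $\tau C_1d_k$. Hence
$$U^q_\tau(D^c|y)^2\le e^{C_1t}\,U^p_\tau(D^c|y)\le e^{C_1t-\beta/4}\le e^{-C_1t}.$$
The variable $\ell_S$ has mean at most $\tau t\le t$ and, by (1), variance at most $C_1t$. The variable $d_S$ has mean $t$ and variance at most $t$. For large $t_0$, Chebyshev's inequality therefore gives $\mathrm P(\mathcal E\mid Y=y)\ge1/2$.

Next condition instead on $S$, with $d_S\ge0.85t$. Then $Y'$ has law $q$ and is independent of $\ell_S$. Also,
$$\mathrm P(\ell_S\le1.2t\mid S)\le e^{0.6t}\,\mathbb E[e^{-\ell_S/2}\mid S]\le e^{0.6t-d_S}\le e^{-t/4}.$$
Thus $\mathrm P(\mathcal E)\le e^{-t/4}q(D)$. Comparing the two estimates gives
$$q(\Gamma\cap\{q\le e^tp\})\le2e^{-t/4}q(D).$$
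Finally,
$$p(\Gamma\cap\{p\le wq\})\le w\,q(\Gamma\cap\{q\le e^tp\})+e^{-t}q(D)\le3we^{-t/4}q(D).\qquad∎$$

Apply the lemma to $(p_i,D_i,\beta_*)$ for each reliable $i$, obtaining sets $\Gamma_i$. Call a sample $(I,Y)$ *clean* if $I\in J$ and $Y\in\Gamma_I$. By Lemma 5, a sample independent of the first half of the data satisfies
$$\mathrm P(\text{not clean})\le C/K+8e^{-K/2}\le\gamma^2. \tag{7}$$

Given the first half, fix a finite set $B\subset\mathcal P$. Using (3) and the disjointness of the $D_i$, we have for every $w>0$
$$\mathrm P\big(\text{clean, and }p_I(Y)\le wq(Y)\text{ for some }q\in B\big)\le2w|B|/M. \tag{8}$$
For $w\ge1$ and $t_0\le t\le c_1\beta_*$, Lemma 6 gives in the same way
$$\mathrm P\big(\text{clean, and }p_I(Y)\le wq(Y)\text{ for some }q\in B\text{ with }d(p_I,q)\ge t\big)\le6we^{-t/4}|B|/M. \tag{9}$$

Distinct reliable messages are also well separated. By (2),
$$\tfrac14\le p_j(D_j)^2\le\tfrac12e^{C_1d(p_i,p_j)-\beta_*},$$
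so $d(p_i,p_j)\ge4c_1\beta_*$. Hence the balls
$$\mathcal O_i=\{q:d(p_i,q)<c_1\beta_*\},\qquad i\in J,$$
are disjoint.

### D. Rate and Codebook Selection

Call the last $N'=\lceil N/2\rceil$ samples the *test samples*.

*Definition 3:* A **proposal** is a pair $(m,B)$ with $m$ admissible, $B\subset A^{(m)}$ and $1\le|B|\le m$. Its score is $f_{m,B}(y)=\frac1m\max_{q\in B}q(y)$. A proposal $(m',B')$ **refutes** $(m,B)$ if $m'\ge m$ and
$$f_{m',B'}(y)>e^{\theta\beta_{m'}}f_{m,B}(y)$$
for more than $2\gamma N'$ of the test outputs $y$.

The decoder selects an unrefuted proposal $(\hat m,\hat B)$ with the smallest $\hat m$. If there is none, it returns a constant function. Put $t_1=8\theta\beta_*$, which lies in $[t_0,c_1\beta_*]$, and let
$$J'=\{i\in J:\ d(p_i,q)<t_1\text{ for some }q\in\hat B\}.$$

*Lemma 7:* With probability at least $1-3\gamma$, a proposal is selected, $|J'|\ge(1-5\gamma)M$, and $m^*/4\le\hat m\le m^*$.

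*Proof:* Condition on the first half of the data. Call a sample *exceptional* for $(m,B)$ if either

- $m\ge m^*$, and it lies in the event of (8) with $w=(m^*/m)e^{-\theta\beta_m}$; or
- $m\le m^*$, and it lies in the event of (9) with $w=(m^*/m)e^{\theta\beta_*}$ and $t=t_1$.

Since $\beta_m$ is nondecreasing in $m$, this has probability at most $16e^{-\theta\beta_m}\le e^{-\theta\beta_m/2}$. More than $\gamma N'$ test samples are therefore exceptional with probability at most $2^Ne^{-\gamma\theta\beta_mN/4}$.

By Lemma 5 and (4), the number of proposals with a given $m$ is at most
$$\exp\big(m(1+C_2\sqrt{n\beta_m})\big)\le\exp(CN\beta_m/K).$$
There are at most $N$ admissible values of $m$. For large $K$, the union bound over all proposals is at most $Ne^{-N}\le\gamma$.

Each of the following therefore holds with probability at least $1-\gamma$.

- No proposal has more than $\gamma N'$ exceptional test samples.
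- At most $\gamma N'$ test samples are not clean. This follows from (7).
- The empirical distribution of the test messages is within $\gamma$ of uniform in total variation. Indeed, the expected distance is at most $\frac12\sqrt{M/N'}\le K^{-1/2}\le\gamma^2$.

Assume all three, and let $B^*=\{p_i:i\in J\}$. On clean samples, $f_{m^*,B^*}(Y)\ge p_I(Y)/m^*$. So any sample that counts toward a refutation of $(m^*,B^*)$ is either not clean or exceptional for the challenger. Hence $(m^*,B^*)$ is unrefuted, and $\hat m\le m^*$.

In turn, $(m^*,B^*)$ does not refute $(\hat m,\hat B)$. At least $(1-4\gamma)N'$ test samples are thus clean, are not exceptional for $(\hat m,\hat B)$, and satisfy
$$p_I(Y)\le(m^*/\hat m)\,e^{\theta\beta_*}\max_{q\in\hat B}q(Y).$$
For each of them the maximizer has $d(p_I,q)<t_1$, so $I\in J'$. The third property now gives $|J'|\ge(1-5\gamma)M$.

Since the balls $\mathcal O_i$ are disjoint, $\hat m\ge|\hat B|\ge|J'|\ge M/2\ge m^*/4$. ∎

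### E. Decoding Rule

Join $q,q'\in\hat B$ by an edge if $d(q,q')\le\sqrt\theta\,\beta_{\hat m}$. The decoding function is
$$\phi(y)=\text{the connected component of }\operatorname*{argmax}_{q\in\hat B}q(y),$$
with ties broken in a fixed order.

*Proof of Theorem 1:* Assume the event of Lemma 7. Then $\beta_*/16\le\beta_{\hat m}\le\beta_*$ and $|\hat B|<2M$. For $i\in J'$, choose $q_i\in\hat B$ with $d(p_i,q_i)<t_1$, and let $\Phi_i$ be its component.

Put $t_2=12C_1t_1$. For small $\theta$, we have $t_2\le c_1\beta_*$ and $4t_2\le\sqrt\theta\,\beta_{\hat m}$. Every $q\in\hat B$ with $d(p_i,q)<t_2$ therefore belongs to $\Phi_i$.

Take a fresh sample, and put $w=e^{2C_1t_1}$. By (2) and (3), the probability that $I\in J'$ and $p_I(Y)>wq_I(Y)$ is at most $2e^{-C_1t_1}$. If $I\in J'$ and this does not happen, the maximizer $q$ also satisfies $p_I(Y)\le wq(Y)$. Applying (9) with $t=t_2$ gives
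$$\mathrm P\big(\text{clean},\ I\in J',\ \phi(Y)\ne\Phi_I\big)\le14e^{-C_1t_1}\le\gamma .$$

It remains to show that few messages share a component. If $\Phi_i=\Phi_j$ with $j\ne i$, then a simple path leads from $q_i$ out of $\mathcal O_i$. In the metric $\sqrt d$, it starts within $\theta^{1/4}\sqrt{\beta_*}$ of $p_i$, and its steps have at most that length. So $\mathcal O_i$ contains at least $\sqrt{c_1}\,\theta^{-1/4}-1\ge2/\gamma$ members of $\hat B$. This can happen for at most $\gamma M$ messages. On the rest of $J'$, the relabeling $\Phi_i\mapsto i$ is well defined and one-to-one.

The failure of Lemma 7 costs $3\gamma$, and messages outside $J'$ cost $5\gamma$. Shared components, samples that are not clean, and clean samples sent to the wrong component cost at most $\gamma$ each. Hence $\mathbb E\,e(\phi)\le11\gamma=\delta$. ∎

## IV. Converse

In this section constants depend only on $P$ and $W$. Let $Q$ be the output distribution. Draw the codebook $\mathsf C=(X_1,\dots,X_M)$ i.i.d. from $P^n$. For $X\sim P^n$ and $Y\sim W_X$, the information density $\imath=\log(W_X(Y)/Q^n(Y))$ is a sum of $n$ bounded i.i.d. terms and has mean $nI_P$.

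### A. The Code Is Reliable but Reveals Little

Shannon's random coding bound and Hoeffding's inequality bound the expected error probability by
$$\mathrm P\big(\imath\le nI_P-\tfrac a2\sqrt{n\beta}\big)+e^{-\frac a2\sqrt{n\beta}}\le e^{-a^2\beta/C}+e^{-a\beta/2}.$$
Fix $a$ so that this is at most $\frac12e^{-\beta}$ for all $\beta\ge1$. Then $\mathsf C$ is an $(n,M,e^{-\beta})$ code with probability at least $1/2$. Take $c\le1$ small enough that $\log M\ge nI_P/3$ for large $n$.

For a single output $Y$, Jensen's inequality over the codewords not sent gives the standard soft-covering bound
$$I(\mathsf C;Y)\le\mathbb E\log(1+e^{\imath}/M)\le\log2+\mathbb E|\imath-\log M|\le C\sqrt{n\beta}.$$
Let $\mathcal D$ denote the training outputs together with any randomness of the decoder. The codewords are independent, and the outputs are independent given $\mathsf C$. Therefore
$$\sum_iI(X_i;\mathcal D)\le I(\mathsf C;\mathcal D)\le CN\sqrt{n\beta}. \tag{10}$$

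### B. A Good Clustering Reveals Much

*Proof of Theorem 2:* Call a cell $B$ of the partition defined by $\phi$ *small* if $Q^n(B)\le M^{-1/2}$. At most $\sqrt M$ cells are not small. Let
$$\mathcal T=\{x:\ W_x(B)\ge\delta/4\text{ for some small cell }B\}.$$
This set is a function of $\mathcal D$. A relabeling assigns distinct cells to distinct messages, at most one to each, so
$$1-e(\phi)\le\frac\delta4+M^{-1/2}+\frac1M\big|\{i:X_i\in\mathcal T\}\big|. \tag{11}$$

By F3 and Markov's inequality, for every value of $\mathcal D$,
$$P^n(\mathcal T)\le\frac{16}{\delta^2}\sum_{B\text{ small}}Q^n(B)^{1+\zeta}\le\frac{16}{\delta^2}M^{-\zeta/2}\le e^{-n/C}$$
once $n$ is large. Data processing for the event $\{X_i\in\mathcal T\}$ then gives
$$I(X_i;\mathcal D)\ge \frac nC\,\mathrm P(X_i\in\mathcal T)-\log2 .$$
Combining this with (10) and (11),
$$\mathbb E[1-e(\phi)]\le\frac\delta4+M^{-1/2}+\frac Cn+C\,\frac NM\sqrt{\frac\beta n}\le\frac\delta2$$
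for small $c$ and large $n$.

This expectation includes the choice of $\mathsf C$. Conditioning on the event that $\mathsf C$ is an $(n,M,e^{-\beta})$ code at most doubles it. Some such code therefore has $\mathbb E\,e(\phi)\ge1-\delta$. ∎

## V. Remarks

Over a positive DMC, a code cannot be both reliable and arbitrarily hard to learn. The codes that resist longest are, up to a constant factor, the random codes of [1] operated within order $\sqrt{\log(1/\epsilon)/n}$ of $I(X;Y)$. Since $P$ is arbitrary in Theorem 2, the hard codes for $\log(1/\epsilon)=o(n)$ can have any positive limiting rate up to capacity.

The setting is narrower than that of [1] in three respects. The channel must be positive, the block boundaries are known, and the decoder is tuned to $\kappa$ and to a fixed target error $\delta$. The example in Sec. I-A shows that the first restriction cannot simply be dropped. We have not determined the optimal dependence on $\kappa$ or $\delta$, and the decoder uses exhaustive search. Lemma 4 relies on a finite input alphabet, so the corresponding question for Gaussian mixtures is not settled here.
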